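# A threshold theorem for trusses with uncertain locations of nodes: arbitrarily accurate linear response at a fixed tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how accurately the response of a truss can be prescribed when its nodes are misplaced. We consider planar and spatial trusses in a fixed square or cube, under small deformation and linear elasticity, with members allowed to cross and overlap. The corners are pin supports at exactly known locations. Every other node may be misplaced arbitrarily within distance $r$. We prove that there is a threshold $r_0>0$, independent of the required accuracy, below which these errors can be cancelled passively. For $r\le r_0$, every linear transmission of displacements and every positive semidefinite terminal stiffness matrix can be realized with arbitrarily small worst-case error. The volume stays bounded as the error tends to zero. For small $r$, the terminal stiffness of a given stable truss can be held arbitrarily close to its nominal value with additional volume $O(r)$. We also prove a limitation: a determinate linkage that realizes a single-input transmission other than zero or the identity with error $\varepsilon$ must amplify displacements internally by a factor of order at least $r/\varepsilon$.

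**Keywords** Robustness · Geometric uncertainty · Truss · Mechanism synthesis · Fault tolerance

## 1 Introduction

A lever whose pivot is misplaced has the wrong ratio. It is natural to expect the same of every structure, so that the manufacturing tolerance sets a floor on the error of the response. This paper shows that, in the linear theory of trusses with a few exactly located supports, a small tolerance sets no such floor.

Robust truss design by semidefinite programming was introduced for uncertain loads by Ben-Tal and Nemirovski (1997). Guest and Igusa (2008) treated small random errors in the locations of nodes. Hashimoto and Kanno (2015) allowed bounded errors of finite size and derived a safe semidefinite approximation of the worst-case compliance problem. They proposed compliant mechanisms as a further application. Robust formulations for such mechanisms are due to Sigmund (2009) and Wang et al. (2011), among others. These methods reduce the effect of errors within a given design space. They do not determine how much of that effect is unavoidable.

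For exact geometry, the attainable responses are known. Camar-Eddine and Seppecher (2003) characterized the static response matrices of spatial spring networks. Guevara Vasquez et al. (2011) completed the planar case and proved stability under small changes of the spring constants. For finite motions there is Kempe's universality theorem; see Kapovich and Millson (2002). These constructions rely on exactly placed nodes or exact lengths.

Precision engineering does obtain accuracy from inaccurate parts, by repeated measurement (Evans et al. 1996) or repeated fabrication, as in the recent mechanism of Kowalewski et al. (2026). Here the structure is designed once, before the errors are chosen, and is never adjusted. The ratio of the tolerance to the size of the domain is also fixed, so the errors cannot be diluted by building on a larger scale.

In the model of Section 2.1, and below a threshold depending only on the dimension, we prove the following.

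1. Every linear transmission is realized with arbitrarily small worst-case error and bounded total member force. The input and output nodes are themselves uncertain (Theorem 1).
2. The terminal stiffness matrices attainable to arbitrary worst-case accuracy are exactly the positive semidefinite ones. The volume needed is bounded independently of the accuracy (Theorem 2 and its corollaries).
3. High accuracy of a nontrivial transmission requires large internal displacements (Theorem 3).

To our knowledge, no such threshold has previously been proved for structures.

The proof builds a linkage that measures the error of a node, much as a surveyor's level does. The measurement is used to cancel the effect of that error. The measuring linkage has misplaced nodes of its own, and the main task is to make the resulting recursion contract. Subtracting an isolated error signal is the idea of Black's (1928) feedforward amplifier. The notion of a threshold, and the recursive replacement of gates, come from fault-tolerant computation (von Neumann 1956; Aharonov and Ben-Or 2008). In that theory faults are rare, whereas here all free nodes may be misplaced at once.

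Section 2 introduces the model. Section 3 proves the threshold theorem. Section 4 treats stiffness matrices and the lower bound, and Section 5 concludes. Two elementary lemmas are proved in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $e_1,\dots,e_d$ for the standard basis. The symbols $\preceq$ and $\prec$ refer to the semidefinite order. Constants $C,c>0$ may change from line to line. They depend only on $d$ and on their subscripts.

## 2 Fundamentals of linkages with uncertain nodes

### 2.1 Uncertainty model

Let $d\in\{2,3\}$. We choose units so that the design domain is $Q=[0,5]^d$ and the Young modulus is one. The points of $\{0,\dots,5\}^d$ are called *grid points*.

There is a pin support, with no error, at each corner of $Q$. Every other node $v$ is free, has a nominal location $\tilde x_v\in Q$, and is actually located at $x_v=\tilde x_v+\zeta_v$. The uncertainty set is

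$$\mathcal Z_r=\{\zeta:\ |\zeta|_\infty\le r\},\qquad |\zeta|_\infty=\max_v|\zeta_v|.$$

It contains every ellipsoid of level $r$ in the model of Hashimoto and Kanno (2015) that leaves the supports in place.

Members may cross or overlap, and distinct nodes may share a nominal location. Nominal member lengths exceed $2r$. In our constructions they are at least one, and we take $r\le1/4$. Volume is evaluated at the nominal lengths.

For nodes $v,w$ with displacements $u_v,u_w$, put

$$g_{vw}=(x_v-x_w)\cdot(u_v-u_w).\tag{1}$$

For a member $i=(v,w)$ we write $g_i=g_{vw}$. This is its length $l_i$ times its elongation. With cross-sectional areas $a_i$, the quadratic form of the stiffness matrix is

$$\mathcal E(u)=\sum_i a_i\,l_i^{-3}g_i^2 .\tag{2}$$

Adding an infinitesimal rigid motion of the actual configuration does not change (1).

### 2.2 Linkages

A *linkage* consists of a set $I$ of input nodes, some new nodes, and $d$ times as many members as new nodes. Its members may also end at supports. One new node $o$ is the output. In a *grid linkage*, all nominal locations are grid points.

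The linkage is *determinate* on $\mathcal Z_r$ if, for every $\zeta\in\mathcal Z_r$, every input displacement $u_I$ and every prescribed vector $g=(g_i)$, equations (1) have a unique solution for the new nodes. Then

$$u_o=H(\zeta)u_I+\sum_iS_i(\zeta)g_i .$$

We call $H$ the *transfer matrix*. If the inputs are driven and the new nodes are unloaded, elastic equilibrium has $g=0$. Thus $H$ is the response for any positive areas.

The *force index* is

$$\kappa=\sum_i\sigma_i,\qquad \sigma_i=\max_{\zeta\in\mathcal Z_r}|S_i(\zeta)|.$$

By virtual work, $S_i\cdot f$ is the force per unit length of member $i$ under an output load $f$. The *amplification* is the least $\Lambda\ge1$ such that $|u_v|\le\Lambda|u_I|$ for all $v$ and $\zeta$ when $g=0$.

In estimates, $[g]_\kappa$ denotes a sum $\sum_iw_i|g_i|$ with weights $w_i\ge0$ of total at most $\kappa$, independent of $\zeta$, $u_I$ and $g$.

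We attach a linkage to a structure by identifying its inputs with existing nodes at the same nominal locations. One node may serve as several inputs. For prescribed $g$, this leaves the existing displacements unchanged and preserves determinacy. We may also close a loop by identifying an input with an output at the same nominal location. The result is determinate if the equation saying that their displacements agree is always uniquely solvable.

### 2.3 Synthesis without uncertainty

An *elementary map* has two inputs and an output at specified grid points, and has the form

$$u_o=T_1u_1+T_2u_2,$$

with all matrix entries in $\{0,\pm1\}$. There are finitely many elementary maps.

**Lemma 1** *Every elementary map is the transfer matrix at $\zeta=0$ of a grid linkage that is determinate at $\zeta=0$.*

The proof is in the Appendix.

**Lemma 2** *Let $T$ be a rational matrix, with inputs and output at grid points. Suppose that every elementary map is realized on $\mathcal Z_r$ by a determinate grid linkage with error at most $\varepsilon\le c_T$ and force index at most $\kappa$. Then at most $C_T$ copies of these linkages form a determinate linkage with $\|H-T\|\le C_T\varepsilon$ and force index at most $C_T\kappa$. When $g=0$, the inputs of each copy have size at most $C_T|u_I|$.*

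*Proof* Write $T=P/q$, with $P$ integral and $q$ a positive integer. A chain of elementary maps, each adding one term, computes $Pu_I+(1-q)y$ from $u_I$ and an extra input $y$. Identify that input with the output. The loop equation is

$$qy=Pu_I+\xi,\qquad |\xi|\le C_T\varepsilon(|u_I|+|y|)+[g]_{C_T\kappa},$$

where $\xi$ is linear in $(u_I,y,g)$. For small $\varepsilon$ it is uniquely solvable, and the bounds follow. □

Apply the two lemmas with $r=\varepsilon=0$. Every rational $T$ is then the nominal transfer matrix of a grid linkage, which we call an *ordinary linkage* for $T$. It remains determinate near $\zeta=0$, and its transfer matrix is smooth in $\zeta$.

## 3 Cancellation of errors in locations of nodes

### 3.1 Measuring the error of a node

In this subsection $g_i=0$ for all members. The symbol $O(\cdot)$ refers to $\zeta\to0$ with the linkage and its nominal inputs fixed.

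Place a *benchmark* at every grid point. At a corner it is the support. Elsewhere it is a new node joined to $d$ supports in independent directions. Benchmarks do not move, but those that are not supports are misplaced. Let $a$ be a further node at a grid point.

A *sight line* is a line containing at least four grid points. A *misalignment* is a linear form

$$\zeta\mapsto n\cdot\sum_j\alpha_j\zeta_{v_j},\qquad\text{with}\quad \sum_j\alpha_j=0,\quad\sum_j\alpha_j\tilde x_{v_j}=0.\tag{3}$$

Here the $v_j$ are at most three nodes on one sight line, chosen among $a$ and the benchmarks. The $\alpha_j$ are integers, and $n$ is an integer vector perpendicular to the line.

**Lemma 3** *Each coordinate of $\zeta_a$ is a rational linear combination of misalignments.*

The proof is in the Appendix.

To observe (3), we move a node $w$ across the sight line. If the $v_j$ are at rest, then

$$\sum_j\alpha_jg_{wv_j}=-\Big(\sum_j\alpha_j\zeta_{v_j}\Big)\cdot u_w .\tag{4}$$

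The error of $w$ has cancelled exactly. However, the quantities $g_{wv_j}$ are of order $|\zeta|_\infty$, and an ordinary linkage would read them with errors of the same order. We therefore amplify each of them on a frame that rotates with the segment $wv_j$.

**Lemma 4** *Let $w,v$ be nodes at distinct grid points, and let $B$ be a positive integer. There is a grid linkage with inputs $w,v$ and output $h$, determinate at $\zeta=0$, with the following property. If $u_v=0$ and $u_w=U+O(|\zeta|_\infty)$, where $U\perp\tilde x_w-\tilde x_v$, then*

$$|u_h-g_{wv}e_1|\le \frac CB\,|U|\,|\zeta|_\infty+O(|\zeta|_\infty^2).$$

*The constant $C$ does not depend on $B$.*

*Proof* Take $2^d$ new nodes at the corners of $Q$. Join them into a minimally infinitesimally rigid frame, by starting with a simplex and attaching each further node with $d$ independent members. Then add the following members.

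- Join $v$ to $d$ frame nodes in independent directions.
- Join $w$ to $d-1$ frame nodes, in directions that form a basis together with $\tilde x_w-\tilde x_v$.
- If $d=3$, join a frame node to a support so as to stop rotation about the line through $\tilde x_v$ and $\tilde x_w$.

These choices are possible because the vectors from any point to the corners span $\mathbb R^d$. We have added $d(d+1)/2$ members to the frame, so the member count is correct.

The frame undergoes a rigid motion $\rho(x)=t+Wx$, with $W$ skew-symmetric and $\rho(x_v)=u_v$. The relative displacement $\hat u=u_w-\rho(x_w)$ is perpendicular to the $d-1$ members at $w$, and

$$(x_w-x_v)\cdot\hat u=g_{wv}.\tag{5}$$

If both inputs vanish, then $\hat u=0$, so $\rho$ vanishes at $x_v$ and $x_w$. Hence $\rho=0$, using the last member when $d=3$. This proves determinacy.

Under the assumptions of the lemma, $g_{wv}=O(|\zeta|_\infty)$, and so $\hat u=O(|\zeta|_\infty)$. Take an ordinary linkage for $Be_1(\tilde x_w-\tilde x_v)^\top$, with input $w$ and output $z$, and replace its supports by the frame nodes. Attach another node $z'$ rigidly to the frame, at the nominal location of $z$. Invariance under rigid motions and (5) give

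$$u_z=\rho(x_z)+Bg_{wv}e_1+O(|\zeta|_\infty^2),\qquad u_{z'}=\rho(x_{z'}).$$

Now form $u_z-u_{z'}$ by an ordinary linkage on the supports, chosen independently of $B$. At $\zeta=0$, the quantities $t$, $W$, $u_z$ and $u_{z'}$ are bounded by $C|U|$. Hence its output differs from $Bg_{wv}e_1$ by at most $C|U||\zeta|_\infty+O(|\zeta|_\infty^2)$.

Finally, divide by $B$ with another ordinary linkage. Its input is $O(|\zeta|_\infty)$, so it adds an error $O(|\zeta|_\infty^2)$. □

A *product map* has inputs $a,s$ and an output at specified grid points, and is given by

$$u_o=(\zeta_a\cdot u_s)\,e_1 .$$

It multiplies a displacement by the unknown error of node $a$.

**Lemma 5** *For each product map there is a grid linkage, determinate at $\zeta=0$ and with $H(0)=0$, such that for $u_a=0$,*

$$|u_o-(\zeta_a\cdot u_s)e_1|\le\frac1{8d}\,|u_s|\,|\zeta|_\infty+O(|\zeta|_\infty^2).$$

*Proof* Install the benchmarks. By Lemma 3, $\zeta_a\cdot u_s$ is a finite sum of terms

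$$(b\cdot u_s)\;n\cdot\sum_j\alpha_j\zeta_{v_j}$$

with rational vectors $b$. For each term, choose a grid point of its sight line not occupied by the $v_j$. An ordinary linkage produces there a node $w$ with nominal displacement $(b\cdot u_s)n$. By (4), the term equals $-\sum_j\alpha_jg_{wv_j}+O(|\zeta|_\infty^2)$.

Attach the linkage of Lemma 4 to each pair $(w,v_j)$, with output $h_j$. Let $Y$ be the sum of $-\sum_j\alpha_ju_{h_j}$ over all terms. For $u_a=0$,

$$|Y-(\zeta_a\cdot u_s)e_1|\le \frac CB|u_s||\zeta|_\infty+O(|\zeta|_\infty^2).$$

Fix $B\ge8dC$.

At $\zeta=0$ we have $Y=Tu_a$ for some matrix $T$, which is rational because the nominal equations are integral. Let the output be that of an ordinary linkage forming $Y-Tu_a$. Then $H(0)=0$. When $u_a=0$, all inputs of this last linkage are $O(|\zeta|_\infty)$, so it adds only a second-order error. □

### 3.2 Self-correcting gates

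A *gate* is a determinate grid linkage that approximates an elementary map or a product map. We write $F(\zeta)u_I$ for the ideal output. A *gate set* contains one gate for each of these finitely many maps.

We first define a *base linkage* for each map. Let $G=2^m$, with $m\ge1$ to be chosen. Start with the linkage of Lemma 1 or Lemma 5. Pass an extra input $c$ through $m$ copies in series of a fixed ordinary linkage for division by two. Add the two outputs by a fixed ordinary linkage. The number $N$ of free nodes of the base, inputs included, satisfies $N\le Cm$.

Let $u$ collect the displacements of these $N$ nodes. Equation (1) can be written as

$$(\tilde x_v-\tilde x_w)\cdot(u_v-u_w)=g_{vw}-(\zeta_v-\zeta_w)\cdot(u_v-u_w).$$

Thus $u$ solves the nominal equations with a right-hand side modified by a term bilinear in $\zeta$ and $u$. This gives the exact identity

$$u_o=F(\zeta)u_I+\frac{u_c}{G}+\sum_{j=1}^d\sum_v(\zeta_v\cdot L_{jv}u)\,e_j+\sum_iS_i(0)g_i,\tag{6}$$

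with constant rational matrices $L_{jv}$. Here $u_I$ does not include $u_c$. For a product map, the bilinear term $-F(\zeta)u_I$ has been included in the double sum. We shall drive $c$ so as to cancel that sum.

Let $U$ be the value of $u$ for input $u_I$ when $\zeta=0$, $g=0$ and $u_c=0$. By (6), $\sum_v\zeta_v\cdot L_{jv}U$ is the first-order term of the $j$th component of $u_o-Fu_I$ when $g=0$ and $u_c=0$. Its maximum over $|\zeta|_\infty\le1$ is $\sum_v|L_{jv}U|$.

When $g=0$ and $u_c=0$, the $m$ dividing linkages are at rest for every small $\zeta$. Hence there is a constant $D\ge1$, **independent of $m$**, such that

$$\sum_{j,v}|L_{jv}U|\le\begin{cases}D(|u_1|+|u_2|)&\text{for an elementary map,}\\[2pt] \tfrac18|u_s|+D|u_a|&\text{for a product map.}\end{cases}$$

The factor $1/8$ comes from Lemma 5. The final addition does not affect it, since its inputs are $O(|\zeta|_\infty)$ when $u_a=0$.

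Define

$$|u_I|_*=\begin{cases}8D(|u_1|+|u_2|)&\text{for an elementary map,}\\ |u_s|+8D|u_a|&\text{for a product map.}\end{cases}$$

Enlarging $D$ if necessary, still independently of $m$, we have

$$\sum_{j,v}|L_{jv}U|\le\tfrac18|u_I|_*,\qquad\sum_{j,v}|U_v|\le D|u_I|_* .\tag{7}$$

Now fix $m$ so large that, for every base,

$$8D^2/G\le1/8,\qquad 3dN/G\le1/4.\tag{8}$$

From here on, $G$ and the bases are fixed, and constants $C$ may depend on them.

A gate set has *accuracy* $\varepsilon$ on $\mathcal Z_r$ if each gate satisfies $|(H-F)u_I|\le\varepsilon|u_I|_*$ there.

**Lemma 6** *There is $\eta_0>0$ with the following property. Suppose that a gate set has accuracy $\varepsilon$ and force indices at most $\kappa$ on $\mathcal Z_r$, where $r+\varepsilon\le\eta_0$. Then there is a gate set with accuracy $\varepsilon/2$ and force indices at most $C+\kappa/2$, for the same $r$. The largest number of nodes and the largest amplification grow by a factor at most $C$.*

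*Proof* Put $\eta=r+\varepsilon$. For small $\eta_0$ the bases are determinate. To each base we attach three stages, all made of the given gates.

First, for each pair $(j,v)$, Lemma 2 produces a node $s=s(j,v)$ with

$$|u_s-GL_{jv}u|\le C\varepsilon|u|+[g]_{C\kappa}.$$

Second, a product gate with inputs $v$ and $s$ produces a node $p=p(j,v)$ with

$$|u_p-(\zeta_v\cdot u_s)e_1|\le\varepsilon(|u_s|+8D|u_v|)+[g]_\kappa .$$

In particular, $|u_p|\le C\eta|u|+[g]_{C\kappa}$.

Third, a chain of $dN$ elementary gates accumulates the terms $-(e_1\cdot u_{p(j,v)})e_j$. We identify its output with $c$. A disturbance in this chain reaches its end multiplied by at most $(1+8D\varepsilon)^{dN}\le2$. Therefore

$$\Big|u_c+\sum_{j,v}(e_1\cdot u_{p(j,v)})e_j\Big|\le C\varepsilon\sum_{j,v}|u_{p(j,v)}|+[g]_{2dN\kappa}.$$

Define the residual

$$R=\frac{u_c}G+\sum_{j,v}(\zeta_v\cdot L_{jv}u)e_j .$$

The three estimates combine to give

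$$|R|\le\varepsilon\sum_{j,v}\Big(|L_{jv}u|+\frac{8D}{G}|u_v|\Big)+C\eta\varepsilon|u|+[g]_{(3dN/G+C\eta)\kappa}.\tag{9}$$

It follows that

$$|u_c|\le C\eta|u|+[g]_{C\kappa}.$$

Determinacy and smoothness of the base give

$$|u-U|\le C(r|u_I|+|u_c|)+[g]_C .$$

For small $\eta_0$, the last two inequalities imply

$$|u-U|\le C\eta|u_I|+[g]_{C(1+\kappa)}.\tag{10}$$

If $u_I=0$ and $g=0$, then $u=0$ by (10), and the three stages are at rest as well. The system of equations is square, so the whole linkage is determinate.

By (6), $u_o-Fu_I=R+\sum_iS_i(0)g_i$. Substituting (10) and (7) into (9), we obtain

$$|u_o-Fu_I|\le\varepsilon\Big(\frac18+\frac{8D^2}G+C\eta\Big)|u_I|_*+[g]_{C+(3dN/G+C\eta)\kappa}.$$

Choose $\eta_0$ so that $C\eta_0\le1/4$. Then (8) gives the asserted accuracy and force index.

The new gate consists of a base and at most $C$ old gates. When $g=0$, their inputs have size at most $C|u_I|$, by (10) and Lemma 2. This proves the last assertion. □

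For small $r$, the linkages of Lemmas 1 and 5 form a gate set with accuracy $Cr$ and force indices at most $C$. Choose $r_0>0$ so that this holds for $r\le r_0$ and $(1+C)r_0\le\eta_0$. Lemma 6 can then be applied indefinitely, with the following result.

**Proposition 1** *For $r\le r_0$ and every integer $n\ge1$, there is a gate set on $\mathcal Z_r$ with accuracy $C2^{-n}$ and force indices at most $C$. Each gate has at most $C^n$ nodes and amplification at most $C^n$.*

### 3.3 Arbitrary transfer matrices

We now allow arbitrary locations for the inputs and the output. We also let the target depend on the errors $\zeta_I$ of the inputs, as Section 4.1 will require. An input is *active* if its block of the target matrix is not identically zero.

**Theorem 1** *In the model of Section 2.1 there is $r_0>0$, depending only on $d$, such that the following holds for $r\le r_0$. Let finitely many input nodes and an output location be given in $Q$. Let $F(\zeta_I)$ be a continuous matrix-valued function with $\|F\|\le M$ and at most $k$ active inputs. For every $\varepsilon\in(0,1)$ there is a linkage, determinate on $\mathcal Z_r$, with*

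$$\max_{\zeta\in\mathcal Z_r}\|H(\zeta)-F(\zeta_I)\|\le\varepsilon,\qquad\kappa\le C_k(1+M).$$

*If $F$ is constant and rational, and the inputs and output are at grid points, then error $\varepsilon$ is also achieved by a linkage with $\kappa\le C_F$ whose number of nodes and amplification are at most $C_F\varepsilon^{-C}$.*

*Proof* The last assertion follows from Proposition 1 and Lemma 2.

Call a map *attainable* if transfer matrices of determinate linkages approximate it arbitrarily well, uniformly in the errors of all nodes. Product maps are attainable. So are all constant real matrices between grid points, by rational approximation. Sums with output at a grid point, compositions, and uniform limits of attainable maps are attainable.

For a node $a$ anywhere in $Q$, choose a facet of $Q$ at distance at least $5/2$ from $\tilde x_a$, and $d$ corners $p_1,\dots,p_d$ of that facet. Put $n_j=\tilde x_a-p_j$. A *follower* at $p_j$ is a new node at $p_j$, joined to $a$ and to $d-1$ guide nodes located at the corners adjacent to $p_j$ in the facet.

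The vectors $n_1,\dots,n_d$ are linearly independent, uniformly in $\tilde x_a$. So are the $d$ members of each follower. After decreasing $r_0$ by an amount depending only on $d$, the same holds at the actual locations.

*Step 1: the map $(u_a,u_s)\mapsto(\zeta_a\cdot u_s)e_1$ is attainable for $a$ anywhere in $Q$, with $s$ and the output at grid points.*

First let $u_a=0$, and suppose that attainable maps are realized exactly. Split $y=u_s$ linearly as $y_1+y_2$, with $y_j\perp n_j$ and $|y_j|\le C|y|$. For $j=1,2$, install a follower $w_j$ at $p_j$ whose guide nodes have displacement $y_j$. Its member equations give

$$|u_{w_j}-y_j|\le Cr|y|,\qquad \zeta_a\cdot u_{w_j}=(\zeta_{w_j}-n_j)\cdot u_{w_j}.$$

The right-hand side of the equality can be computed by attainable maps, because $w_j$ is at a grid point. So can $y'=y-u_{w_1}-u_{w_2}$. For small $r_0$,

$$\zeta_a\cdot y=\sum_{j=1}^2(\zeta_{w_j}-n_j)\cdot u_{w_j}+\zeta_a\cdot y',\qquad|y'|\le\tfrac12|y|.$$

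Repeat with $y'$ in place of $y$. Finitely many rounds compute $\zeta_a\cdot u_s$ to any desired accuracy. This remains true when the finitely many exact maps are replaced by sufficiently accurate linkages.

If $u_a\ne0$, the output contains a further bounded linear term in $u_a$. Multiply $u_s$ by a large integer before this linkage, and divide the output by the same integer. That term then becomes arbitrarily small.

*Step 2: continuous targets.*

Consider the continuous scalar functions $\varphi(\zeta_I)$ for which $(u_I,u_s)\mapsto\varphi(\zeta_I)u_s$ is attainable, with $s$ and the output at grid points. They form a closed algebra containing the constants. By Step 1 this algebra contains every coordinate of $\zeta_I$. By the Stone–Weierstrass theorem it contains all continuous functions. Hence $F$ is attainable whenever its active inputs and its output are at grid points.

*Step 3: the force index.*

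In the situation of Step 2, take a linkage $\mathcal L$ that applies $F(\zeta_I)$ to separate copies of the active inputs, with error at most $\varepsilon/4$. The original nodes serve as inactive inputs of $\mathcal L$. Let $\kappa_{\mathcal L}$ be its force index.

Feed each copy from its original through $n$ doublings, and pass the output through $n$ halvings. By Proposition 1 and Lemma 2, each of these stages can be made arbitrarily accurate with force index at most $C$. For given $n$, the total error can therefore be kept below $\varepsilon$.

When the stages are accurate enough, a disturbance reaches the output multiplied by at most

- $2(M+1)2^{-j}$, if it arises after the $j$th doubling;
- $2\cdot2^{-j}$, if it arises with $j$ halvings still to come.

Thus

$$\kappa\le C_k(1+M)+2^{1-n}\kappa_{\mathcal L}.$$

Choose $n$ so that the last term is at most one.

*Step 4: arbitrary locations.*

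For each active input $a$, install followers $w_1,\dots,w_d$ guided by supports. When $g=0$, the equations

$$(x_a-x_{w_j})\cdot u_a=(x_a-x_{w_j})\cdot u_{w_j}\qquad(j=1,\dots,d)$$

express $u_a$ linearly in the $u_{w_j}$. The coefficients are continuous in the errors and bounded by $C$. Treat the followers as the active inputs, and apply Steps 2 and 3 to the resulting target. The followers' members add at most $C_k(1+M)$ to the force index.

Do this $d$ times, with outputs at the corners $p_1,\dots,p_d$ associated with the required output location. Join the required output to these $d$ nodes. If their displacements were equal, it would have exactly the same displacement, whatever the errors. Hence this last step changes the bounds only by constant factors. Rescaling $\varepsilon$ completes the proof. □

*Remark 1* The bound on $\kappa$ means that the linkage need not become soft. Distribute a volume $V$ with $a_i$ proportional to $\sigma_i+\bar\sigma$, where $\bar\sigma$ is the mean of the $\sigma_i$. Then $a_i\ge cV\sigma_i/\kappa$. With the inputs clamped, the compliance under an output load $f$ is

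$$\sum_i l_i^3(S_i\cdot f)^2/a_i\le C\kappa^2|f|^2/V,$$

uniformly in $\zeta$ and $\varepsilon$.

*Remark 2* Some exact reference is necessary. If the supports were uncertain too, a rigid rotation through an angle of order $r$ would be an admissible error, and it would conjugate $H$ by that rotation. Coincident nominal locations, in contrast, are only a convenience. For constant $F$, construct the linkage for tolerance $r_0$ and shift its internal nodes by less than $r_0/2$. The guarantee persists for tolerance $r_0/2$.

## 4 Attainable stiffness and the cost of accuracy

### 4.1 Prescribed stiffness matrices

Consider a truss $\mathcal T$ in which $k$ free nodes are designated as terminals. Write $y$ for their displacement vector. The *terminal stiffness matrix* is defined by

$$y^\top K_{\mathcal T}(\zeta)\,y=\min\mathcal E(u),$$

where the minimum is over the displacements of the other free nodes. We call $\mathcal T$ *internally stable* if, for every $\zeta\in\mathcal Z_r$, it has no mechanism with the terminals clamped. In that case $K_{\mathcal T}$ is continuous.

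**Theorem 2** *Let $r\le r_0$, and let $\mathcal T$ be internally stable with $k$ terminals. Suppose that $K_{\mathcal T}(\zeta)\prec K^*$ on $\mathcal Z_r$, and put $\Delta=\max_\zeta\|K^*-K_{\mathcal T}(\zeta)\|$. For every $\varepsilon>0$, one can add uncertain nodes, and members of total volume at most $C_k\Delta$, so that the resulting truss is internally stable and its terminal stiffness satisfies*

$$K^*-\varepsilon I\preceq K(\zeta)\preceq K^*\qquad(\zeta\in\mathcal Z_r).$$

*Proof* Put $\Phi=K^*-K_{\mathcal T}$ and $F=(\Phi/\Delta)^{1/2}$, so that $\|F\|\le1$. Apply Theorem 1 to each of the $k$ block rows of $F$. The inputs are all free nodes of $\mathcal T$, but only the terminals are active. Place the outputs at the center of $Q$.

Let $u$ be the displacement of $\mathcal T$, and let $z$ collect the outputs. For any $\delta>0$ we obtain

$$|z-Fy|\le\delta|u|+\sum_i\sigma_i|g_i|,\qquad\sum_i\sigma_i\le C_k.\tag{11}$$

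Give each of the $n$ members of these linkages the area $\Delta(\sigma_i+1/n)$. By the Cauchy–Schwarz inequality, their contribution to (2) is at least $c_k\Delta(\sum_i\sigma_i|g_i|)^2$.

Also join each output to the supports, with areas equal to a small fixed multiple of $\Delta$. Choose the multiple so that these members contribute between $c\Delta|z|^2$ and $\Delta|z|^2/8$. The total added volume is at most $C_k\Delta$.

Let $q(u)$ be the added contribution to (2), minimized over the displacements of the new nodes. Taking $g=0$ in the linkages gives an upper bound, and (11) gives a lower bound:

$$2\theta\,y^\top\Phi y-\Delta\delta^2|u|^2\le q(u)\le\tfrac14\,y^\top\Phi y+\Delta\delta^2|u|^2 .$$

Here $\theta>0$ depends only on $d$ and $k$.

By internal stability and compactness, $|u|^2\le C_{\mathcal T,r}(\mathcal E(u)+|y|^2)$, where $\mathcal E$ refers to $\mathcal T$. Moreover, $\Phi$ is uniformly positive definite. For small $\delta$, minimizing $\mathcal E+q$ therefore shows that the enlarged truss $\mathcal T'$ satisfies

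$$K_{\mathcal T}+\theta\Phi\preceq K_{\mathcal T'}\preceq K_{\mathcal T}+\tfrac12\Phi .$$

Thus $\mathcal T'$ is internally stable and

$$0\prec K^*-K_{\mathcal T'}\preceq(1-\theta)\Phi .$$

Repeat the construction until the gap is at most $\varepsilon$. The added volumes are bounded by a geometric series with sum $C_k\Delta/\theta$. □

**Corollary 1** *Let $r\le r_0$, and fix $k$ terminals in $Q$. A matrix $K^*$ can be approximated by terminal stiffness matrices with arbitrarily small worst-case error if and only if it is symmetric positive semidefinite. Error $\varepsilon$ is achieved with volume at most $C_k(\|K^*\|+\varepsilon)$.*

*Proof* Necessity follows from (2). For sufficiency, apply Theorem 2 to the truss consisting of the terminals alone, with target $K^*+\varepsilon I$. □

**Corollary 2** *Let $\mathcal T$ be a truss in $Q$ that is stable at its nominal geometry, with volume $V$ and nominal terminal stiffness $K_0$. There is $r_{\mathcal T}>0$ such that, for every $r\le r_{\mathcal T}$ and every $\varepsilon>0$, some truss with the same terminals and volume at most $V+C_{\mathcal T}r$ satisfies $\|K(\zeta)-K_0\|\le\varepsilon$ on $\mathcal Z_r$.*

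*Proof* We may assume $r>0$. We have $K_0\succ0$ and $\|K_{\mathcal T}(\zeta)-K_0\|=O(r)$. Multiply all areas by $1-C_{\mathcal T}r$, with the constant large enough that the terminal stiffness lies strictly below $K_0$ on $\mathcal Z_r$. Then apply Theorem 2 with $K^*=K_0$ and $\Delta=O(r)$. □

In particular, for every terminal load, the best and worst compliance can both be brought arbitrarily close to the nominal compliance.

### 4.2 Necessity of large internal displacements

The amplification in Theorem 1 grows as the error decreases. We now show that it must. The proof changes the geometry and a mechanism together, in the spirit of the Pogorelov maps of rigidity theory (see Izmestiev 2009).

**Theorem 3** *Let $0<r\le1/4$, and let $T$ be a constant $d\times d$ matrix other than zero and the identity. Suppose that a linkage with one input is determinate on $\mathcal Z_r$ and satisfies $\|H(\zeta)-T\|\le\varepsilon$ there. Then its amplification satisfies*

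$$\varepsilon\Lambda\ge c_T\,r .$$

*In particular, no such linkage is exact.*

*Proof* A vector space is not the union of two proper subspaces, so there is a unit vector $y$ with $Ty\ne0$ and $Ty\ne y$. Put

$$\mu=\min\{|Ty|,|Ty-y|\},\qquad b=\frac{Ty-y}{|Ty-y|}.$$

We may assume $\varepsilon\le\mu/2$, since otherwise $\varepsilon\Lambda\ge\mu r/2$.

Let $U_v$ be the nominal displacements for input $y$ and $g=0$. Put $t=r/(20\Lambda)$ and $\rho_v=1-t\,b\cdot U_v$, so that $|\rho_v-1|\le1/20$. Define

$$x_v=\frac{\tilde x_v-t(\tilde x_v\cdot U_v)\,b}{\rho_v},\qquad u_v=\frac{U_v}{\rho_v}.$$

The supports are unchanged. Since $|\tilde x_v|\le5\sqrt3$, we have

$$|x_v-\tilde x_v|\le10\sqrt3\,t\Lambda/\rho_v\le r.$$

So this geometry corresponds to some $\zeta\in\mathcal Z_r$.

Direct substitution gives $\rho_v\rho_w\,x_v\cdot(u_v-u_w)=\tilde x_v\cdot(U_v-U_w)$. Adding the same identity with $v$ and $w$ interchanged yields

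$$\rho_v\rho_w\,(x_v-x_w)\cdot(u_v-u_w)=(\tilde x_v-\tilde x_w)\cdot(U_v-U_w).$$

Hence $u$ strains no member of the perturbed linkage. Comparing its input and output, we find

$$H(\zeta)y-H(0)y=\frac{t\,b\cdot(U_o-y)}{\rho_o}\,U_o .$$

The left-hand side has norm at most $2\varepsilon$. Since $|U_o-Ty|\le\mu/2$, the right-hand side has norm at least $t\mu^2/5$. Therefore $\varepsilon\Lambda\ge\mu^2r/200$. □

## 5 Conclusions

In the linear theory, with exact corner supports and crossing members allowed, a sufficiently small fixed tolerance places no limit on the accuracy of a truss. Every linear transmission and every positive semidefinite terminal stiffness can be approached uniformly over all errors, with bounded volume.

The cost lies in the number of nodes and in the internal motion. For fixed $0<r\le r_0$ and a rational single-input transmission between grid points, other than zero or the identity, the least amplification lies between constant multiples of $\varepsilon^{-1}$ and $\varepsilon^{-C}$. A more accurate mechanism thus has a smaller range of inputs for which all displacements remain small, and Theorem 3 shows that no determinate design avoids this.

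The results are existence theorems. We have not evaluated $r_0$, and the proof gives a very small value. Finding a practical threshold, determining the best exponents, and treating members of positive thickness that may not cross remain open.

## Appendix: Technical lemmas

*Proof of Lemma 1* Throughout, $\zeta=0$ and $g=0$. We add nodes one at a time, each joined to $d$ existing nodes in independent directions. This preserves determinacy. A node at rest can be placed at any grid point by joining it to supports.

Say that a linear form $\varphi$ of the inputs is *available* on a grid line parallel to $e_j$ if it is the $j$th displacement component of some node that can be constructed on that line. Zero is available on every line. Each input component is available on one line.

A new node joined to $d$ nodes along the $d$ coordinate directions copies the corresponding component of each. Thus an available form can be moved to any grid point of its line. Moreover, forms available on the $d$ lines through a point can be combined into the displacement of one new node there.

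Suppose that a node at $p$ has displacement $\varphi e_i+\psi e_j$, with $i\ne j$. Place a new node at a grid point $p+\sigma e_i+\tau e_j$, where $\sigma,\tau\in\{\pm1\}$. Join it to the first node, and to nodes at rest in all coordinate directions except $e_j$. Its displacement is

$$(\psi+\sigma\tau\varphi)\,e_j .$$

With $\psi=0$, this passes one of $\pm\varphi$ from a grid line to any perpendicular grid line meeting it. At an interior intersection both signs can be obtained. Any two coordinate grid lines are connected by such steps. Hence a form available on one line is available, with both signs, on all of them.

With general $\psi$, the same construction forms sums. So every integer combination of the input components is available on every line, and $d$ such forms can be combined at the output. □

*Proof of Lemma 3* All the forms are rational. It therefore suffices to show that $\zeta_a=0$ when all misalignments vanish.

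Let $d=2$, and write $(\xi(i,j),\chi(i,j))$ for the error of the benchmark at $(i,j)$. Second differences along vertical and horizontal lines give

$$\xi=\alpha(i)+j\beta(i),\qquad\chi=\gamma(j)+i\delta(j).$$

For a function of one integer variable, put

$$f'(i)=\tfrac12\big(f(i+1)-f(i-1)\big),\qquad f''(i)=f(i+1)-2f(i)+f(i-1).$$

Let $1\le i,j\le4$, with $i\in\{2,3\}$ or $j\in\{2,3\}$. Both diagonals through $(i,j)$ are sight lines. For $s=\pm1$, the second difference of $\xi-s\chi$ in the direction $(1,s)$ therefore vanishes:

$$\alpha''(i)+j\beta''(i)-2\delta'(j)-s\big(\gamma''(j)+i\delta''(j)-2\beta'(i)\big)=0 .$$

Consequently,

$$\alpha''(i)+j\beta''(i)=2\delta'(j),\qquad\gamma''(j)+i\delta''(j)=2\beta'(i).\tag{12}$$

Taking $j=2,3$ in the first equation gives $\beta''(i)=2(\delta'(3)-\delta'(2))$ for $1\le i\le4$. Similarly, $\delta''(j)=2(\beta'(3)-\beta'(2))$ for $1\le j\le4$. Thus $\beta$ and $\delta$ are quadratic, with $\beta''=2\delta''$ and $\delta''=2\beta''$. They are therefore affine.

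The errors vanish at the corners, so $\alpha,\beta,\gamma,\delta$ vanish at $0$ and $5$. Hence $\beta=\delta=0$. By (12), $\alpha$ and $\gamma$ are affine, and so they vanish too.

For $d=3$, apply this argument on each face of $Q$. It shows that the components of the error tangent to a face vanish on that face. For $i\ne j$, the $i$th component is affine along lines parallel to $e_j$ and vanishes at both ends. So all benchmark errors vanish.

Finally, let $v$ be the benchmark at $\tilde x_a$. Each coordinate of $\zeta_a-\zeta_v$ is a misalignment, and hence $\zeta_a=0$. □

## References

Aharonov D, Ben-Or M (2008) Fault-tolerant quantum computation with constant error rate. SIAM J Comput 38:1207–1282

Ben-Tal A, Nemirovski A (1997) Robust truss topology design via semidefinite programming. SIAM J Optim 7:991–1016

Black HS (1928) Translating system. US Patent 1,686,792

Camar-Eddine M, Seppecher P (2003) Determination of the closure of the set of elasticity functionals. Arch Ration Mech Anal 170:211–245

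Evans CJ, Hocken RJ, Estler WT (1996) Self-calibration: reversal, redundancy, error separation, and 'absolute testing'. CIRP Ann 45:617–634

Guest JK, Igusa T (2008) Structural optimization under uncertain loads and nodal locations. Comput Methods Appl Mech Eng 198:116–124

Guevara Vasquez F, Milton GW, Onofrei D (2011) Complete characterization and synthesis of the response function of elastodynamic networks. J Elast 102:31–54

Hashimoto D, Kanno Y (2015) A semidefinite programming approach to robust truss topology optimization under uncertainty in locations of nodes. Struct Multidiscip Optim 51:439–461

Izmestiev I (2009) Projective background of the infinitesimal rigidity of frameworks. Geom Dedicata 140:183–203

Kapovich M, Millson JJ (2002) Universality theorems for configuration spaces of planar linkages. Topology 41:1051–1107

Kowalewski JF, Alrashed AO, Alpert J, Ponnapalli R, Meza LR, Lipton JI (2026) Robots that generate planarity through geometry. arXiv:2602.06294

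Sigmund O (2009) Manufacturing tolerant topology optimization. Acta Mech Sinica 25:227–239

von Neumann J (1956) Probabilistic logics and the synthesis of reliable organisms from unreliable components. In: Shannon CE, McCarthy J (eds) Automata studies. Princeton University Press, Princeton, pp 43–98

Wang F, Lazarov BS, Sigmund O (2011) On projection methods, convergence and robust formulations in topology optimization. Struct Multidiscip Optim 43:767–784
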